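# Horizon-Free Learning of Sequence Distributions with Bounded Past–Future Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many sample sequences are needed to learn to generate sequences of length $n$? We show that the number does not depend on $n$ if the mutual information between past and future is bounded at every cut. Error is measured in Wasserstein distance for the normalized Hamming metric. We assume no stationarity, mixing, positivity or parametric form. The proof bounds the Wasserstein distance by multiscale statistics of boundedly many coordinates, and then shows that these statistics converge uniformly over all scales. The result extends to quantum states: every one-dimensional state obeying an area law can be learned in quantum Wasserstein distance from a number of copies independent of the system size.

## 1 Introduction

A generative sequence model is trained on $m$ sequences of length $n$ and then asked to produce new ones. In total variation, $m$ must grow linearly with $n$ even when the coordinates are independent. A natural weaker goal is that a generated sequence can be coupled with a true one so that they differ, on average, in an $\varepsilon$ fraction of positions. This is learning in Wasserstein distance, or Ornstein's $\bar d$ distance. For independent coordinates it needs only a constant number of samples.

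For dependent sequences, Sharan et al. (2018) showed that bounded mutual information between past and future lets a short Markov model *predict* well on average. They observed that average prediction error ignores long-range structure, and asked what happens under other metrics. For quantum states, Rouzé and França (2024) learned in Wasserstein distance from $\operatorname{polylog}(n)$ copies, assuming a transportation cost inequality. They left open the extension to gapped ground states in one dimension.

We ask whether bounded past–future information alone makes *generation* possible with a sample size independent of $n$. There are two obstacles.

- **Accumulation.** Dependence can occur at each of $\log n$ scales. A generator that makes a small error at every scale may get most positions wrong.
- **Selection.** The relevant scales are unknown and vary along the sequence. A union bound over them brings back a dependence on $n$.

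We answer the question affirmatively. The variables that carry long-range dependence at a position can be read from either side of it, so the information bound leaves them few likely joint values. Only boundedly many scales can then matter there, outside one event of small probability. The second obstacle is removed by a maximal inequality.

**Contributions.**

- We bound the Wasserstein distance between laws of bounded information by a distance involving boundedly many coordinates (Theorem 3.4).
- We estimate that distance, for every law, at a rate independent of $n$ (Theorem 4.2).
- We obtain horizon-free proper learning (Theorem 4.3), and show that exponential dependence on the information bound is necessary (Proposition 4.4).
- We extend the result to all one-dimensional area-law quantum states (Theorem 5.3).

These are sample complexity results, and we do not claim an efficient algorithm. Section 2 fixes notation. Sections 3 and 4 give the population and sample results, and Section 5 gives applications. Related work and all proofs are in the appendices.

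## 2 Preliminary

### 2.1 Problem Setup

Let $\Sigma$ be an alphabet of size $q\ge2$, and let $X\sim P$ take values in $\Sigma^n$. For $S\subset\mathbb Z$, write $X_S$ for the coordinates in $S\cap[n]$ and $P_S$ for their law. For an integer interval $A$, write $X_{<A}$ and $X_{>A}$ for the coordinates to its left and right. Total variation distance is $\|\mu-\nu\|$, and logarithms are natural. The loss is
$$W(P,Q)=\min_{X\sim P,\ Y\sim Q}\ \frac1n\sum_{t=1}^n\mathbb P(X_t\ne Y_t).$$

**Definition 2.1 (Bounded Information).** For $\kappa\ge1$, let $\mathcal P_n(\kappa)$ be the set of laws on $\Sigma^n$ with $I(X_{\le t};X_{>t})\le\kappa$ for every $t$.

**Remark.** This class is nonparametric. It contains the law of $n-1$ fair bits followed by an arbitrary Boolean function of them.

### 2.2 Existing Theory and Long-Range Dependence

Short Markov models predict well on $\mathcal P_n(\kappa)$, but they need not generate well. Choose a bias from $\{1/4,3/4\}$ by a fair coin, and toss $n$ coins with that bias. This law belongs to $\mathcal P_n(1)$. Its Markov approximation of any fixed order is ergodic, so the fraction of ones it produces tends to $1/2$. Its Wasserstein error is therefore at least $1/4-o(1)$.

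### 2.3 Gap Information

For a nonempty integer interval $A$, define
$$F_P(A)=I(X_{<A};X_{>A}).$$
This quantity is nonincreasing as $A$ grows, and it vanishes unless $A\subset[n]$. It is at most $\kappa$ for $P\in\mathcal P_n(\kappa)$.

## 3 Theoretical Results

### 3.1 The Probe Distance

**Definition 3.1 (Probe Distance).** An *$R$-probe* is a random sequence $t_1,\dots,t_R$ in $[n]$ with two properties. First, $t_1$ is uniform. Second, for each $i<R$ and each history $t_1,\dots,t_i$, there is an interval $A\subset[n]$ containing $t_i$ such that
$$\mathbb P(t_{i+1}=t\mid t_1,\dots,t_i)\le R\,\frac{\mathbf 1\{t\in A\}}{|A|}\qquad\text{for all }t.$$
With $T=\{t_1,\dots,t_R\}$, set
$$\mathsf d_R(P,Q)=\sup_{R\text{-probes}}\mathbb E\,\|P_T-Q_T\|.$$

**Remark.** A probe chooses the scale of each move adaptively, but has limited control over where it lands. The function $\mathsf d_R$ is a seminorm of $P-Q$.

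### 3.2 General Transport Bound

The first lemma turns small changes in gap information into approximate conditional independence.

**Lemma 3.2 (Gap Inequalities).** *Let $P\in\mathcal P_n(\kappa)$ and let $J\subseteq C$ be intervals. Split $J$ into consecutive nonempty intervals $J^-,J^\circ,J^+$. Then:*

*(a) $I(X_{J^\circ};X_{>J}\mid X_{<J})\le F_P(J^+)-F_P(J)$ and $I(X_{J^\circ};X_{<J}\mid X_{>J})\le F_P(J^-)-F_P(J)$.*

*(b) $I(X_{J^\circ};X_{C\setminus J}\mid X_{C^c})\le F_P(J^-)+F_P(J^+)-2F_P(C)$.*

*(c) $I(X_C;X_{C^c})\le2\kappa$.*

When the bounds in (a) are small, the law of $X_{J^\circ}$ given $X_{J^c}$ is nearly determined by either side of $J$. The next lemma controls a whole list of such conditional laws.

**Lemma 3.3 (Few Branching Indices).** *On a finite probability space, let $I(U;V)\le\kappa$. For $j\le h$, let $\nu_j,\alpha_j,\beta_j$ be random probability vectors, with $\alpha_j$ a function of $U$ and $\beta_j$ a function of $V$. Suppose*
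$$\sum_j\mathbb E\|\nu_j-\alpha_j\|\le\theta,\qquad\sum_j\mathbb E\|\nu_j-\beta_j\|\le\theta.$$
*Fix $\gamma,\delta\in(0,1)$ and put $k=\lceil e^{2\kappa/\gamma}/\gamma^2\rceil$. Then there are events $\Omega=\Gamma_0\supseteq\dots\supseteq\Gamma_h$ with $\Gamma_j\in\sigma(\nu_1,\dots,\nu_j)$ and*
$$\mathbb P(\Gamma_h^c)\le3\gamma+2\theta/\delta.$$
*Moreover, for all but at most $k^2$ indices $j$, every $\sigma$-field $\mathcal G\supseteq\sigma(\nu_1,\dots,\nu_{j-1})$ satisfies*
$$\mathbb E\big[\mathbf 1_{\Gamma_{j-1}}\|\nu_j-\mathbb E[\nu_j\mid\mathcal G]\|\big]\le18\delta+2\,\mathbb P(\Gamma_{j-1}\setminus\Gamma_j).$$

**Remark.** The number of exceptional indices depends on neither $h$ nor $\delta$. This is what prevents accumulation.

Together, the two lemmas yield the main population result.

**Theorem 3.4 (General Transport Bound).** *For $\kappa\ge1$ and $\varepsilon\in(0,1)$, there is an integer $R=R(\kappa,\varepsilon)\le\exp\exp(O(\kappa/\varepsilon))$ such that, for all $n$, all alphabets and all $P,Q\in\mathcal P_n(\kappa)$,*
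$$W(P,Q)\le\varepsilon+R\,\mathsf d_R(P,Q).$$

**Remark.** In particular, the marginals on $R$ coordinates determine a member of $\mathcal P_n(\kappa)$ up to error $\varepsilon$. This fails without the information bound. An $R$-wise independent law on $n^{O(R)}$ binary strings is at distance $1/2-o(1)$ from uniform.

## 4 Statistical Results

Let $\widehat P_m$ be the empirical law of $m$ independent sequences from $P$.

### 4.1 Estimation of the Probe Distance

View the sample as an array with one column per position. A probe's contribution to the estimation error depends only on the columns it visits. The following lemma limits how strongly a probe can select them.

**Lemma 4.1 (Selection Bound).** *Let $c:[n]\to\mathcal Y$ be any map, with $3\le|\mathcal Y|<\infty$. For $y\in\mathcal Y^R$, put*
$$V(y)=\sup_{R\text{-probes}}\mathbb P\big(c(t_i)=y_i\text{ for all }i\big).$$
*Then $\sum_yV(y)\le(2eR\log|\mathcal Y|)^R$.*

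**Theorem 4.2 (Uniform Convergence over Scales).** *For every $n$ and every law $P$ on $\Sigma^n$,*
$$\mathbb E\,\mathsf d_R(\widehat P_m,P)\le\sqrt{\frac{2\big(q^R+R\log(4eRm\log q)\big)}{m}}.$$

**Remark.** No information bound is needed for this theorem.

### 4.2 The Learning Algorithm

> **Algorithm 1 (Probe Matching).**
> **Input:** $m$ sequences, an accuracy $\varepsilon$, and a class $\mathcal C\subseteq\mathcal P_n(\kappa)$.
> **Do:** set $R=R(\kappa,\varepsilon/2)$.
> **Return:** any $\widehat Q\in\mathcal C$ minimizing $\mathsf d_R(\,\cdot\,,\widehat P_m)$ over $\mathcal C$ to within $1/m$.

**Theorem 4.3 (Horizon-Free Learning).** *There is an absolute constant $c_0$ with the following property. Let $\kappa\ge1$, $\varepsilon\in(0,1)$ and*
$$m\ge q^{\exp\exp(c_0\kappa/\varepsilon)}.$$
*Then for every $n$, every $\mathcal C\subseteq\mathcal P_n(\kappa)$ and every $P\in\mathcal C$, Algorithm 1 satisfies $\mathbb E\,W(P,\widehat Q)\le\varepsilon$.*

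**Proposition 4.4 (Lower Bound).** *Let $q=2$, $\kappa\ge2$ and $\varepsilon\le1/20$. For all large $n$, any estimator with expected error at most $\varepsilon$ on $\mathcal P_n(\kappa)$ needs $m>\frac12\lfloor e^{\kappa/(40\varepsilon)}\rfloor$.*

**Remark.** These results settle the dependence on $n$. They leave a gap between one and three exponentials in $\kappa/\varepsilon$.

## 5 Applications

### 5.1 Hidden Markov and Low-Rank Models

Suppose the joint probability matrix of $X_{\le t}$ and $X_{>t}$ has rank at most $k$. After normalization by the square roots of its marginals, its singular values are at most one. Hence $I(X_{\le t};X_{>t})\le\log(1+\chi^2)\le\log k$, where $\chi^2$ is the divergence from the product of the marginals.

**Corollary 5.1.** *Laws of rank at most $k$ at every cut are learnable in $W$ from a number of sequences depending only on $k,q,\varepsilon$. Time-inhomogeneous Markov chains and hidden Markov models with $k$ states are properly learnable with the same bound.*

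### 5.2 Quantum States with an Area Law

Consider $n$ qudits of dimension $d$ on a line. Let $\mathcal S_n(\kappa)$ be the set of states whose quantum mutual information across every cut is at most $\kappa$. The normalized quantum Wasserstein distance of De Palma et al. (2021) is
$$W_{\rm q}(\rho,\sigma)=\frac1{2n}\min\Big\{\sum_i\|\Delta_i\|_1:\ \rho-\sigma=\sum_i\Delta_i,\ \Delta_i=\Delta_i^\dagger,\ \operatorname{Tr}_i\Delta_i=0\Big\}.$$
Fix an informationally complete measurement of one qudit with $d^2$ outcomes. Let $P_\rho$ be the law obtained by applying it at every site of $\rho$.

**Proposition 5.2 (Reduction to Measurement Outcomes).** *For all $\kappa,d,\varepsilon$, there is $K'<\infty$ such that, for every $n$ and all $\rho,\sigma\in\mathcal S_n(\kappa)$,*
$$W_{\rm q}(\rho,\sigma)\le\varepsilon+K'\,W(P_\rho,P_\sigma).$$

**Theorem 5.3 (Learning under an Area Law).** *Every $\rho\in\mathcal S_n(\kappa)$ can be learned to expected $W_{\rm q}$ error $\varepsilon$ from a number of copies depending only on $\kappa,d,\varepsilon$. Nonadaptive single-qudit measurements suffice.*

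**Remark.** The theorem covers all matrix product states of bounded bond dimension. For nearest-neighbor chains with bounded interactions, it covers Gibbs states at any fixed positive temperature (Wolf et al., 2008) and unique ground states with a constant spectral gap (Hastings, 2007). At fixed accuracy, it therefore gives the extension to ground states anticipated by Rouzé and França, with no dependence on $n$. We do not prove their conjectured transportation cost inequality, and our dependence on $\varepsilon$ is much worse than their polynomial one.

## 6 Conclusion

Bounded information across cuts suffices to learn a generator, classical or quantum, from a number of samples independent of the length. The optimal dependence on $\kappa/\varepsilon$ remains open. So does the existence of an efficient algorithm with a horizon-free sample size.

## A Related Work

Ornstein and Weiss (1990) proved consistent $\bar d$ estimation of stationary Bernoulli processes, without a uniform rate. Csiszár and Talata (2010) obtained rates under positivity and continuity assumptions. Hidden Markov models have been learned in total variation under rank conditions (Hsu et al., 2012) and from conditional queries (Kakade et al., 2023; Liu and Moitra, 2024). Those sample bounds grow with the horizon. Onorati et al. (2023) extended quantum Wasserstein learning to further Gibbs states with decaying correlations. We know of no published horizon-free Wasserstein guarantee even for arbitrary fully observed, time-inhomogeneous Markov chains.

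| Result | Assumption | Loss | Samples as a function of $n$ |
|---|---|---|---|
| Hsu et al. | Well-conditioned hidden Markov model | Total variation | Polynomial |
| Sharan et al. | Bounded information | Average prediction error | Constant |
| Rouzé and França | Local Gibbs form, transport inequality | Quantum Wasserstein | Polylogarithmic |
| This paper | Bounded information on a line | Classical or quantum Wasserstein | Constant |

Several of our techniques have precedents.

- Sequential coupling of conditional laws is Marton's method (see Marton, 1996). Its one-step gluing form also appears in Chen and Xia (2026, Lemma 3.12).
- Conditioning on random coordinates is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Brandão and Harrow (2013) used it with informationally complete measurements.
- Lemma 3.3 builds on the fact that common information is bounded by mutual information (Gács and Körner, 1973). Bradley (1980) studied related asymptotic consequences of finite past–future information.
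- The logarithm of the sum in Lemma 4.1 is a maximal leakage. Esposito et al. (2021) use that quantity to bound generalization error.

## B Technical Tools

### B.1 Pinsker's Inequality

For $\sigma$-fields $\mathcal G_0\subseteq\mathcal G_1\subseteq\mathcal G_2$, Pinsker's inequality, Jensen's inequality and the chain rule give
$$\mathbb E\|\operatorname{law}(Z\mid\mathcal G_2)-\operatorname{law}(Z\mid\mathcal G_1)\|\le\sqrt{I(Z;\mathcal G_2\mid\mathcal G_0)/2}.\tag{1}$$

### B.2 Pinning

Let $G_1,G_2,\dots$ be i.i.d. random subsets of an interval $C$. Let $r\ge1$ be an independent integer with $\max_i\mathbb P(r=i)\le p$. Computing each information with the sets held fixed,
$$\mathbb E\,I(X_{G_{r+1}};X_{C^c}\mid X_{G_1\cup\dots\cup G_r})\le p\,I(X_C;X_{C^c}).\tag{2}$$
Indeed, by the chain rule, the terms for all values of $r$ sum to at most $I(X_C;X_{C^c})$.

### B.3 Random Grids

Let $f\ge0$ be a function of intervals that vanishes unless $A\subset[n]$. Put $\bar f(s)=n^{-1}\sum_{|A|=s}f(A)$. Then $\bar f\le\max f$. If $f$ is nonincreasing under inclusion, then $\bar f$ is nonincreasing.

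Take a uniformly shifted grid of intervals of length $s$, and let $J$ be the one containing a uniform $t\in[n]$. Each interval of length $s$ equals $J$ with probability at most $1/n$, with equality if it lies in $[n]$. So if $J^-$ and $J^+$ are the first and last $s/b$ positions of $J$,
$$\mathbb Ef(J)=\bar f(s),\qquad\mathbb Ef(J^\pm)\le\bar f(s/b).\tag{3}$$

### B.4 The Maximal Inequality

For $g\ge0$ on $[n]$, let $Mg(t)$ be the largest average of $g$ over a subinterval of $[n]$ containing $t$. Give $[n]$ the uniform probability measure. For $p>1$ and $p'=p/(p-1)$, the Hardy–Littlewood inequality states that
$$\|Mg\|_p\le2p'\|g\|_p.\tag{4}$$
To check the constant, write $\{Mg>\lambda\}$ as a union of intervals with average above $\lambda$. A minimal subcover has overlap at most two, so $\lambda\mathbb P(Mg>\lambda)\le2\mathbb E[g;Mg>\lambda]$. Multiply by $p\lambda^{p-2}$, integrate, and apply Hölder's inequality.

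## C Full Proofs

### C.1 Proof of Lemma 3.2

The chain rule gives
$$F_P(J^+)=F_P(J)+I(X_{J^-},X_{J^\circ};X_{>J}\mid X_{<J}).$$
This and its mirror image prove (a).

For (b), put $U=X_{<C}$, $V=X_{>C}$ and $Z=X_{J^\circ}$. Let $U'$ and $V'$ be the coordinates of $C$ to the left and right of $J$. Then
$$F_P(J^-)\ge I(UU';ZV)\ge I(U;V)+I(Z;U'\mid UV),$$
$$F_P(J^+)\ge I(UU'Z;V'V)\ge I(U;V)+I(Z;V'\mid UU'V).$$
Adding these proves (b).

For (c), $I(X_C;UV)=I(X_C;U)+I(X_C;V\mid U)\le I(X_C;U)+I(UX_C;V)\le2\kappa$. ∎

### C.2 Proof of Lemma 3.3

Measure the distance between two $h$-tuples of probability vectors by $\operatorname{dist}(z,z')=\max_j\|z_j-z'_j\|$.

**Step 1: find $k$ centers.** By Markov's inequality, outside an event of probability $2\theta/\delta$, both $\alpha$ and $\beta$ are within $\delta$ of $\nu$.

Let $\iota=\log(dP_{UV}/d(P_U\otimes P_V))$ and $\Lambda=2\kappa/\gamma$. Since $\mathbb E\iota_-\le1/e$, we have $\mathbb E\iota_+\le2\kappa$. Hence $\mathbb P(\iota>\Lambda)\le\gamma$.

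Put $\pi(u)=P_V\{v:\operatorname{dist}(\alpha(u),\beta(v))\le2\delta\}$. Changing measure to $P_U\otimes P_V$ gives
$$\mathbb P\big(\operatorname{dist}(\alpha,\beta)\le2\delta,\ \iota\le\Lambda,\ \pi(U)<\gamma e^{-\Lambda}\big)\le\gamma.$$

Draw $k$ independent copies of $\beta$ as centers. If $\pi(u)\ge\gamma e^{-\Lambda}$, the probability that none is within $2\delta$ of $\alpha(u)$ is at most $e^{-1/\gamma}\le\gamma$. So for some fixed choice of centers, $\nu$ is within $3\delta$ of a center except with probability $3\gamma+2\theta/\delta$.

**Step 2: identify the exceptional indices.** Let $\Gamma_j$ be the event that some center is within $3\delta$ of $\nu$ in each of the coordinates $1,\dots,j$. For each pair of centers, declare exceptional the first index, if there is one, where they differ by more than $6\delta$. There are at most $k^2$ exceptional indices.

Fix any other index $j$. On $\Gamma_{j-1}$, let $z$ be the first center witnessing that event. It is a function of $\nu_1,\dots,\nu_{j-1}$. On $\Gamma_j$, a witness $z'$ is within $6\delta$ of $z$ in all coordinates before $j$, and therefore also in coordinate $j$. Thus $\|\nu_j-z_j\|\le9\delta$ on $\Gamma_j$, and
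$$\mathbb E[\mathbf 1_{\Gamma_{j-1}}\|\nu_j-z_j\|]\le9\delta+\mathbb P(\Gamma_{j-1}\setminus\Gamma_j).$$
Both $\Gamma_{j-1}$ and $z$ are $\mathcal G$-measurable. By Jensen's inequality, the same bound holds with $\mathbb E[\nu_j\mid\mathcal G]$ in place of $\nu_j$. The triangle inequality finishes the proof. ∎

### C.3 Proof of Theorem 3.4

We build a generator $Q^\sharp$ from marginals of $Q$ on boundedly many coordinates, and couple it to both $P$ and $Q$. Choose the parameters in this order:
$$\gamma=\frac\varepsilon{80},\quad k=\lceil e^{2\kappa/\gamma}/\gamma^2\rceil,\quad\eta=\frac{\gamma^2}{k^4},\quad D=\lfloor2\kappa/\eta\rfloor+1,\quad\delta=\frac\gamma D,$$
$$b=\lceil2/\delta\rceil,\quad a=\lceil2D\kappa/\delta^4\rceil,\quad B=b^a,\quad N=\big\lceil e^{(4+\log B)\kappa/\delta^2}\big\rceil,\quad R=(2NB)^{D+1}.$$
Then $\log R\le\exp(O(\kappa/\varepsilon))$ and $R\ge\max(2D+1,B,1/\varepsilon)$.

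Put $F=F_P+F_Q\in[0,2\kappa]$. Along nested intervals, the increments of $F$ dominate those of $F_P$ and of $F_Q$.

**Step 1: construct a marked tree.** The successive decrements of $\bar F(1),\bar F(b),\bar F(b^2),\dots$ sum to at most $2\kappa$. So for some $o\in\{1,\dots,a\}$, the lengths $s_0=1$ and $s_\ell=b^{o+a(\ell-1)}$ for $\ell\ge1$ satisfy
$$\sum_{\ell\ge1}\big(\bar F(s_\ell/b)-\bar F(s_\ell)\big)\le2\kappa/a.\tag{5}$$

Fix $L\ge2$ with $s_{L-1}\ge n$, and draw $u$ uniformly from $\{0,\dots,s_{L-1}-1\}$. The root is the integer interval $(-u,s_L-u]$, which contains $[n]$. Each node of length $s_\ell$ splits into at most $B$ consecutive children of length $s_{\ell-1}$. Every level below the root is a uniformly shifted grid.

The *margins* $J^\pm$ of a non-singleton node $J$ are its first and last $|J|/b$ positions. The remainder is its *core* $J^\circ$. All three are unions of children.

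*Mark* the root, every singleton of $[n]$, and every node whose value of $\lambda=\lfloor F/\eta\rfloor$ exceeds its parent's. Marked nodes other than the root lie inside $[n]$. No child of the root is marked, because $F$ vanishes on intervals of length at least $n$.

For $t\in[n]$, list the marked nodes containing $t$ as
$$\text{root}=C_0\supsetneq C_1\supsetneq\dots\supsetneq C_h=\{t\}.$$
Then $h\le D$. Let $J_j$ be the parent of $C_j$. The value of $\lambda$ is constant from $C_{j-1}$ down to $J_j$, so
$$J_j\subseteq C_{j-1},\qquad F(J_j)-F(C_{j-1})<\eta.\tag{6}$$

Put
$$e(J)=F(J^-)+F(J^+)-2F(J),\qquad\theta_j=\sqrt{e(J_j)/2},\qquad\theta=\sum_j\theta_j.$$
Take $t$ uniform. By (3) and (5), the sum of $e(J)$ over the nodes containing $t$ at levels $1,\dots,L-1$ has mean at most $4\kappa/a$. The Cauchy–Schwarz inequality gives
$$\mathbb E\theta\le\sqrt{2D\kappa/a}\le\delta^2.\tag{7}$$

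Call $C_j$ *live* if $C_i\subset J_i^\circ$ for all $1\le i\le j$. We claim that
$$\mathbb P(\{t\}\text{ is not live})\le2D/b\le\gamma.\tag{8}$$
The singleton lies in a margin of its parent with probability $2/b$. For $2\le\ell<L$, let $A'\subset A$ be the nodes containing $t$ at levels $\ell-1$ and $\ell$. The indicator that $A'$ is marked is at most $\lambda(A')-\lambda(A)$. Condition on either one of these nodes being a given interval inside $[n]$. In both cases, $A'$ lies in a margin of $A$ with probability $2/b$. By (3),
$$\mathbb P(A'\text{ is marked and lies in a margin of }A)\le\tfrac2b\big(\bar\lambda(s_{\ell-1})-\bar\lambda(s_\ell)\big).$$
These bounds telescope to at most $2(D-1)/b$, proving (8).

**Step 2: choose the coordinates to condition on.** A *group node* is a node with a marked child. For a group node $J$, let $C(J)$ be the smallest marked node containing it. For a non-singleton marked node $C$ and $\tau\in C\cap[n]$, let $J_C(\tau)$ be the parent of the first marked node strictly below $C$ on the path to $\tau$.

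Define sets $S(C)\subseteq C$ and $G(J)\subseteq J^\circ$ from the bottom up.

- For a singleton, $S(\{t\})=\{t\}$.
- For a group node, $G(J)$ is the union of $S(C')$ over its marked children $C'\subset J^\circ$.
- For each non-singleton marked node $C$, independently draw $r_C\in\{1,\dots,N\}$ with $\mathbb P(r_C=r)$ proportional to $1/r$. Then draw independent uniform $\tau_1,\dots,\tau_{r_C}\in C\cap[n]$, and set $S(C)=\bigcup_iG(J_C(\tau_i))$.

We call the grid together with these draws the *design*. Note that $\mathbb P(r_C=r)\le1/(r\log N)$.

Each $S(C')$ with $C'$ non-singleton is a union of sets $S(C'')$, where the $C''$ are among the maximal marked nodes strictly inside $C'$. Those nodes are disjoint. By induction,
$$S(C')\cap C\subseteq S(C)\quad\text{for marked nodes }C\subseteq C'.\tag{9}$$

Consider a group node $J$ and the points $\tau_i$ drawn for $C=C(J)$. Call $J$ *pinned* if $J=J_C(\tau_i)$ for some $i$, *clean* if no $\tau_i$ lies in $J$, and *spoiled* otherwise. The construction has three consequences.

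- If $J$ is pinned, then $G(J)\subseteq S(C)$.
- If $J$ is not pinned, then $G(J)\cap S(C)=\varnothing$.
- If $J$ is clean, then $J\cap S(C)=\varnothing$. Indeed, a marked child of $J_C(\tau_i)$ cannot contain $J$. So if it meets $J$, it lies strictly inside $J$, which forces $\tau_i\in J$.

Given $C_{j-1}=C$, the position $t$ is uniform in $C\cap[n]$. Thus $J_j$ is distributed as one further independent draw of $J_C(\tau)$. We use this twice.

First, let $w$ be the fraction of $C\cap[n]$ covered by the marked children of $J$. The fraction covered by $J$ is at most $Bw$. Hence $J$ is spoiled with probability at most
$$\frac1{\log N}\sum_{r\ge1}\frac1r\min\Big\{1,\ rBw,\ \frac1{rw}\Big\}\le\frac{4+\log B}{\log N}\le\delta.$$
The first inequality follows by splitting the sum at $1/(Bw)$ and $1/w$. Therefore
$$\mathbb P(\text{some }J_j\text{ is spoiled})\le D\delta=\gamma.\tag{10}$$

Second, put $S_j=S(C_{j-1})$ and $G_j=G(J_j)$, and define
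$$\pi_j=\mathbb E_{X\sim P}\big\|\operatorname{law}(X_{G_j}\mid X_{S_j},X_{C_{j-1}^c})-\operatorname{law}(X_{G_j}\mid X_{S_j})\big\|.$$
Condition on the grid, on $C_{j-1}$, and on the draws at marked nodes strictly inside it. Then (1), (2) and Lemma 3.2(c) give
$$\mathbb E\sum_j\pi_j\le D\sqrt{\kappa/\log N}\le\gamma.\tag{11}$$

**Step 3: visit these coordinates with a probe.** Put $\Delta_j=\|P_{S_j\cup G_j}-Q_{S_j\cup G_j}\|$, with $\Delta_j=0$ for $j>h$. We show that
$$\mathbb E\Delta_j\le\mathsf d_R(P,Q).\tag{12}$$

Fix the grid and all the numbers $r_C$. Define a recursive exploration as follows.

- To explore a marked singleton, move to it.
- To *open* a group node, explore each marked child in its core.
- To explore any other marked node $C$, move to its points $\tau_i$ in turn. After each move, open $J_C(\tau_i)$ unless it has already been opened.

Start at $t$, open $J_j$, and then explore $C_{j-1}$. This visits all of $S_j\cup G_j$.

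No marked node is explored twice. Given the history, each move is therefore uniform on $C\cap[n]$ for a marked node $C$ determined by that history. The previous position lies in $C$ or in its parent. The condition of Definition 3.1 thus holds with factor $B\le R$.

Exploring a node with at most $i$ marks below it on each path takes at most $(2NB)^i$ moves. So the whole exploration has at most $R$ positions. Pad it by staying in place, and stay in place throughout if $j>h$. This is an $R$-probe, which proves (12).

**Step 4: define and couple the generator.** Fix the design. Fix versions of all conditional laws of $Q$, choosing them arbitrarily on null events. Generate $Y\sim Q^\sharp$ as follows.

1. Draw $Y_{S(\mathrm{root})}$ from the corresponding marginal of $Q$.
2. Visit the unpinned group nodes $J$ with $C(J)$ live, in depth-first order, taking parents first and children from left to right. At $J$, draw $Y_{G(J)}$ from its conditional law under $Q$ given $Y_{S(C(J))}$.
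3. Give every remaining coordinate a fixed symbol.

By induction, $S(C(J))$ has been generated before $J$ is visited. Moreover, every previously generated coordinate inside $J$ belongs to $S(C(J))$. To see this, note that an earlier node is either disjoint from $J$ or an ancestor of it. An ancestor contributes coordinates inside $J$ only through a marked child containing $J$. Now apply (9) to that child, and also to the root. In particular, $G(J)$ consists of new coordinates, so the generator is well defined.

Let $X\sim P$. Let $\mathcal H_J$ be the $\sigma$-field generated by $X_{<J}$ and by the values of $X$ at all coordinates generated before $J$. These fields increase along the visiting order, and $X_{G(J)}$ is measurable for all later ones. Put
$$p_J=\operatorname{law}(X_{G(J)}\mid\mathcal H_J).$$
Let $Q_J$ be the generator's conditional law at $J$, evaluated at the true values $X_{S(C(J))}$.

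Couple $X$ and $Y$ maximally on $S(\mathrm{root})$. At each visited $J$, use fresh randomness to draw $Z_J$ so that, given $\mathcal H_J$, the pair $(X_{G(J)},Z_J)$ is a maximal coupling of $p_J$ and $Q_J$. This draw depends on $X$ only through $\mathcal H_J$ and $X_{G(J)}$. If $X$ and $Y$ agree on $S(C(J))$, set $Y_{G(J)}=Z_J$. Otherwise draw $Y_{G(J)}$ afresh from its required conditional law.

Given $\mathcal H_J$ and all earlier auxiliary randomness, the earlier values of $Y$ are determined and $Z_J$ has law $Q_J$. Hence $Y\sim Q^\sharp$.

**Step 5: bound the error at one position.** Fix the design and a position $t$ such that $\{t\}$ is live and no $J_j$ is spoiled. For clean $J_j$, let $\mathcal E_j=\{Z_{J_j}\ne X_{G_j}\}$. Suppose $X$ and $Y$ agree on $S(\mathrm{root})$ and no $\mathcal E_j$ occurs. Then they agree on $G_1,\dots,G_h$ in turn, so $X_t=Y_t$.

For every $j\le h$, define
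$$\nu_j=\operatorname{law}(X_{J_j^\circ}\mid X_{J_j^c}),\quad\alpha_j=\operatorname{law}(X_{J_j^\circ}\mid X_{<J_j}),\quad\beta_j=\operatorname{law}(X_{J_j^\circ}\mid X_{>J_j}).$$
By Lemma 3.2(a) and (1), both $\mathbb E\|\nu_j-\alpha_j\|$ and $\mathbb E\|\nu_j-\beta_j\|$ are at most $\theta_j$. Since $t\in J_j$ for all $j$, Lemma 3.3 applies with $U=X_{\le t}$ and $V=X_{>t}$. Let $\Gamma_j$ be the resulting events.

Fix a clean $J_j$, and let $\tilde\nu_j$ be the marginal of $\nu_j$ on $G_j$. Cleanliness and Step 4 give
$$\sigma(X_{<J_j})\subseteq\mathcal H_{J_j}\subseteq\sigma(X_{J_j^c}).$$
So $\mathbb E\|\tilde\nu_j-p_{J_j}\|\le\theta_j$, again by Lemma 3.2(a) and (1).

Given $X$, the probability of $\mathcal E_j$ is a $[0,1]$-valued function of $\mathcal H_{J_j}$ and $X_{G_j}$. Its average under $p_{J_j}$ is $\|p_{J_j}-Q_{J_j}\|$. Averaging it under $\tilde\nu_j$ instead gives
$$\mathbb P(\mathcal E_j\mid X_{J_j^c})\le2\|\tilde\nu_j-p_{J_j}\|+\|\tilde\nu_j-Q_{J_j}\|.\tag{13}$$

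Let $\mathcal G_j=\sigma(X_{S_j},X_{C_{j-1}^c})$. By cleanliness, $\mathcal G_j\subseteq\sigma(X_{J_j^c})$. Also $\nu_1,\dots,\nu_{j-1}$ are $\mathcal G_j$-measurable, because $J_i\supset C_{j-1}$ for $i<j$.

We have $\mathbb E[\tilde\nu_j\mid\mathcal G_j]=\operatorname{law}(X_{G_j}\mid\mathcal G_j)$, whose expected distance from $\operatorname{law}(X_{G_j}\mid X_{S_j})$ is $\pi_j$. The expected distance of the latter from $Q_{J_j}$ is at most $\Delta_j+\|P_{S_j}-Q_{S_j}\|\le2\Delta_j$. Since taking marginals contracts total variation, (13) gives
$$\mathbb P(\Gamma_{j-1}\cap\mathcal E_j)\le2\theta_j+\pi_j+2\Delta_j+\mathbb E\big[\mathbf 1_{\Gamma_{j-1}}\|\nu_j-\mathbb E[\nu_j\mid\mathcal G_j]\|\big].\tag{14}$$

For an exceptional index, Lemma 3.2(b), (6) and (1) bound the last term by
$$\sqrt{(e(J_j)+2\eta)/2}\le\theta_j+\sqrt\eta.$$
The exceptional indices therefore contribute at most $\theta+k^2\sqrt\eta=\theta+\gamma$. By Lemma 3.3, the other indices contribute at most $18D\delta+2\mathbb P(\Gamma_h^c)$. Summing (14) over the clean indices,
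$$\mathbb P\Big(\bigcup_j\mathcal E_j\Big)\le\mathbb P(\Gamma_h^c)+\sum_j\mathbb P(\Gamma_{j-1}\cap\mathcal E_j)\le28\gamma+\frac{9\theta}\delta+\sum_j(\pi_j+2\Delta_j).$$

**Step 6: average.** A mismatch on $S(\mathrm{root})$ has probability at most $\Delta_1$. Average over $t$ and the design, using (7), (8) and (10)–(12). This gives
$$\mathbb E\,W(P,Q^\sharp)\le40\gamma+(2D+1)\,\mathsf d_R(P,Q).$$
The design is symmetric in $P$ and $Q$. Repeating the argument with $X\sim Q$ and the same generator gives $\mathbb E\,W(Q,Q^\sharp)\le40\gamma$, since the terms $\Delta_j$ then vanish. The triangle inequality proves the theorem. ∎

### C.4 Proof of Lemma 4.1

Define functions on $[n]$ recursively by
$$g_{y_R}=\mathbf 1\{c=y_R\},\qquad g_{y_i,\dots,y_R}=\mathbf 1\{c=y_i\}\cdot Mg_{y_{i+1},\dots,y_R}.$$
For every probe, backward induction gives
$$\mathbb P\big(c(t_l)=y_l\text{ for all }l\ge i\mid t_1,\dots,t_i\big)\le R^{R-i}g_{y_i,\dots,y_R}(t_i).$$
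Since $t_1$ is uniform, $V(y)\le R^{R-1}\|g_y\|_p$ for every $p>1$.

The sets $\{c=y_i\}$ partition $[n]$. Hence (4) gives
$$\sum_{y_i}\|g_{y_i,\dots,y_R}\|_p^p=\|Mg_{y_{i+1},\dots,y_R}\|_p^p\le(2p')^p\|g_{y_{i+1},\dots,y_R}\|_p^p.$$
Iterating, $\sum_y\|g_y\|_p^p\le(2p')^{p(R-1)}$. By Hölder's inequality,
$$\sum_yV(y)\le(2Rp')^{R-1}|\mathcal Y|^{R/p'}.$$
Take $p'=\log|\mathcal Y|>1$. ∎

### C.5 Proof of Theorem 4.2

Let $\widehat P'_m$ come from an independent sample. By convexity, $\mathbb E\,\mathsf d_R(\widehat P_m,P)\le\mathbb E\,\mathsf d_R(\widehat P_m,\widehat P'_m)$.

Fix the array of all $2m$ sequences, and let $c(t)\in\Sigma^{2m}$ be its $t$-th column. Swap rows $i$ and $m+i$ according to independent uniform signs $\xi_i$. This preserves the joint law of the two samples. Let $Z(\xi)$ be their probe distance after the swaps.

An element $y\in(\Sigma^{2m})^R$ has rows $y^1,\dots,y^{2m}\in\Sigma^R$. If a probe visits the columns $y$, the total variation distance it sees is
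$$T(y,\xi)=\max_{E\subseteq\Sigma^R}\frac1m\sum_{i=1}^m\xi_i\big(\mathbf 1_E(y^i)-\mathbf 1_E(y^{m+i})\big).$$
For $\lambda>0$, Jensen's inequality gives
$$e^{\lambda Z(\xi)}\le\sum_yV(y)\,e^{\lambda T(y,\xi)},$$
where $V$ is as in Lemma 4.1 and does not depend on $\xi$. Hoeffding's lemma gives $\mathbb E_\xi e^{\lambda T(y,\xi)}\le2^{q^R}e^{\lambda^2/(2m)}$. Lemma 4.1 now yields
$$\mathbb E_\xi Z\le\frac{q^R+R\log(4eRm\log q)}\lambda+\frac\lambda{2m}.$$
Optimize over $\lambda$. ∎

### C.6 Proof of Theorem 4.3

Since $P\in\mathcal C$, we have $\mathsf d_R(P,\widehat Q)\le2\,\mathsf d_R(P,\widehat P_m)+1/m$. By Theorem 3.4,
$$\mathbb E\,W(P,\widehat Q)\le\frac\varepsilon2+2R\,\mathbb E\,\mathsf d_R(P,\widehat P_m)+\frac Rm.$$
Recall that $R\ge1/\varepsilon$. By Theorem 4.2, the last two terms total at most $\varepsilon/2$ once $m\ge q^{c_1R}$, for an absolute constant $c_1$. Substitute the bound on $R$. ∎

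### C.7 Proof of Proposition 4.4

Put $w=20\varepsilon$ and $k=\lfloor e^{\kappa/(2w)}\rfloor$. Draw $k$ independent uniform strings in $\{0,1\}^n$. Let $P$ output a uniformly chosen one with probability $w$, and the zero string otherwise. Its entropy is at most $\log2+w\log k\le\kappa$, so $P\in\mathcal P_n(\kappa)$.

Suppose $m\le k/2$, and condition on the mixture components that produced the sample. At least $k/2$ strings are unused, and they are independent of the output $\widehat Q$.

Let $f(x)$ be the positive part of $1/4$ minus the normalized Hamming distance from $x$ to the unused strings. This function is $1$-Lipschitz, and $\int f\,dP\ge w/8$. Hoeffding's inequality gives $\mathbb E\int f\,d\widehat Q\le ke^{-n/8}$. Thus $\mathbb E\,W(P,\widehat Q)\ge2.5\varepsilon-ke^{-n/8}$, which exceeds $\varepsilon$ for large $n$. ∎

### C.8 Proof of Proposition 5.2

We use the following facts.

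(i) If $\operatorname{Tr}_A(\rho-\sigma)=0$, then $nW_{\rm q}(\rho,\sigma)\le|A|\,\|\rho-\sigma\|_1$. To see this, replace the sites of $A$ by maximally mixed states one at a time and telescope.

(ii) The single-site measurement has a linear left inverse with finite diamond norm. So there is $K\ge1$ such that measuring $s$ sites shrinks a trace norm by a factor of at most $K^s$, even with a reference system.

(iii) By the Alicki–Fannes–Winter inequality (Winter, 2016), if $\frac12\|\omega_{AB}-\omega_A\otimes\omega_B\|_1\le\tau\le1$, then
$$I(A;B)_\omega\le2\tau\log\dim A+(1+\tau)\,h_2\big(\tau/(1+\tau)\big),$$
where $h_2$ is binary entropy.

(iv) Lemma 3.2 and (2) hold for quantum mutual information. Their proofs use only the chain rule and strong subadditivity.

**Step 1: choose a scale.** Put $\gamma=\varepsilon/22$ and $b=\lceil2/\gamma\rceil$. For a block length $s$, let $r_0=r_0(s,\gamma,\kappa,d)$ be the integer specified in Step 2, and put $s'=s\lceil r_0/\gamma\rceil$.

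Let $F$ be the sum of the quantum gap informations of $\rho$ and $\sigma$. Consider the sequence $s_1=b$, $s_{i+1}=bs_i'$. Among its first $\lceil2\kappa/\gamma^2\rceil$ terms, some $s$ satisfies
$$\bar F(s/b)-\bar F(s')\le\gamma^2.$$
This $s'$ is bounded in terms of $\kappa,d,\varepsilon$. If $n<s'$, facts (i) and (ii) give $W_{\rm q}(\rho,\sigma)\le2s'K^{s'}W(P_\rho,P_\sigma)$. So assume $n\ge s'$.

Take a uniformly shifted grid of cells of length $s'$. Split each cell into blocks of length $s$, with margins of length $s/b$. In each cell $C$ meeting $[n]$, draw $r$ uniformly from $\{1,\dots,r_0\}$, and then draw $r$ independent uniform points of $C\cap[n]$. Measure the union $S(C)$ of the blocks containing these points.

At most $r_0s(n/s'+2)\le3\gamma n$ sites are measured. On average, at most $\gamma n$ sites lie in margins.

**Step 2: decouple the unmeasured cores.** Let $J\subset C$ be the block and cell of a uniform $t\in[n]$, and write $S=S(C)$. Sets of sites denote quantum systems, and $X$ denotes measurement outcomes. All terms below are taken to be zero when $J$ is measured.

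The chain rule and data processing give
$$I\big(J^\circ;(J\cup S)^c\mid X_S\big)\le I(J^\circ;C^c\mid X_S)+I(J^\circ;C\setminus J\mid C^c).$$
By Lemma 3.2(b) and (3), the second term has mean at most $2\gamma^2$.

For the first term, pinning gives $\mathbb E\,I(X_J;C^c\mid X_S)\le2\kappa/r_0$. Apply quantum Pinsker and (ii). Conditionally on $X_S$, the state on $J^\circ\cup C^c$ then differs from the product of its two marginals by at most $2K^s\sqrt{\kappa/r_0}$ in mean trace norm. The bound in (iii) does not involve the dimension of $C^c$. So we can choose $r_0$, depending only on $s,\gamma,\kappa,d$, to make the mean of the first term at most $\gamma^2$. Hence
$$\mathbb E\,I\big(J^\circ;(J\cup S)^c\mid X_S\big)\le3\gamma^2.\tag{15}$$

**Step 3: reconstruct the state.** For an outcome string $x$, define a product state $\Phi_\rho(x)$. On the core of each unmeasured block $J\subset C$, it is the conditional state $\rho_{J^\circ\mid x_{S(C)}}$. On every other site it is maximally mixed. Conditional states at null outcomes are chosen arbitrarily.

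By (i), replacing those other sites of $\rho$ by maximally mixed states costs at most $8\gamma$ on average. The state on the remaining cores is the mixture of their joint conditional states given all measured outcomes.

In each conditional state, replace the cores one at a time, from right to left, by the states $\rho_{J^\circ\mid x_{S(C)}}$. Each successive difference has zero partial trace over $J^\circ$. By quantum Pinsker and data processing, its trace norm has mean at most $\sqrt{2I(J^\circ;(J\cup S)^c\mid X_S)}$. Fact (i) and (15) bound the total cost by $\sqrt6\,\gamma$. Averaging over the grid and the measured blocks,
$$\mathbb E\,W_{\rm q}\big(\rho,\ \mathbb E_{X\sim P_\rho}\Phi_\rho(X)\big)\le11\gamma.$$
The same holds for $\sigma$, with the same grid and measured blocks.

**Step 4: compare the reconstructions.** Couple $X\sim P_\rho$ and $Y\sim P_\sigma$ optimally, and put $p_C=\mathbb P(X_C\ne Y_C)$. Then $\sum_Cp_C\le nW(P_\rho,P_\sigma)$. By (ii), $\|\rho_C-\sigma_C\|_1\le2K^{s'}p_C$. For each unmeasured $J\subset C$,
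$$\mathbb E\|\rho_{J^\circ\mid X_S}-\sigma_{J^\circ\mid Y_S}\|_1\le2p_C+2\|\rho_C-\sigma_C\|_1\le(2+4K^{s'})p_C.$$
Replace the product factors one at a time and apply (i). The two reconstructed mixtures are within $s'(2+4K^{s'})W(P_\rho,P_\sigma)$ in $W_{\rm q}$. The triangle inequality finishes the proof. ∎

### C.9 Proof of Theorem 5.3

By data processing, $\mathcal C=\{P_\sigma:\sigma\in\mathcal S_n(\kappa)\}$ is contained in $\mathcal P_n(\kappa)$. Take $K'\ge1$ from Proposition 5.2 at accuracy $\varepsilon/2$.

Measure every site of every copy, and run Algorithm 1 on $\mathcal C$ at accuracy $\varepsilon/(2K')$. Return the state $\widehat\sigma\in\mathcal S_n(\kappa)$ with $P_{\widehat\sigma}=\widehat Q$. Theorem 4.3 and Proposition 5.2 give $\mathbb E\,W_{\rm q}(\rho,\widehat\sigma)\le\varepsilon$, with a number of copies depending only on $\kappa,d,\varepsilon$. ∎
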